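# A Square-Root Threshold for Team-Optimal Linear Estimation in Random Regular Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the best terminal mean-square error (MSE) of a team of $m$ agents depends on the size $r$ of their messages, when the network is a random $d$-regular graph with fixed $d\ge3$. The state is static, Gaussian and of fixed dimension, no agent has more than a constant multiple of the average information, and the horizon is of order $\log m$. We show that, with high probability, all message sizes from the state dimension up to $o(\sqrt m)$ give asymptotically the same optimal cost over linear strategies. We compute this cost in closed form and attain it with a recursion that broadcasts one state-sized vector. The lower bound also covers smooth nonlinear strategies of bounded sensitivity. At horizons $\log_{d-1}m+O(1)$, this cost exceeds the oracle cost of unrestricted communication by a constant factor, unless the measurements are negligible against the prior. At those horizons, messages of size $O(\sqrt m)$ attain the oracle cost exactly. Consequently, for horizons of at least $\log_{d-1}m$, no continuously differentiable strategy with $r=o(\sqrt m)$ attains the cumulative oracle cost, whereas $r=O(\sqrt{m\log m})$ suffices.

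## 1. Introduction

Consider sensors that must estimate a common quantity by a deadline while talking only to their neighbors. If every sensor forwards everything it hears, the estimates are as good as the delays permit, but the messages grow with the network. If sensors add up what they hear, the messages stay short, but a measurement that arrives along two routes is counted twice. The design question is how much communication it takes to undo this double counting, and what should be done when less is available.

Sayin, Kozat and Başar [1] posed this question as a team problem with messages in $\mathbb R^r$. Their benchmark is the *oracle*, in which messages are unrestricted. For a state in $\mathbb R^p$ and measurements in $\mathbb R^q$, they attain the oracle with $r=p$ on trees and on trees of cliques, and with $r=qm$ on any network of $m$ agents. They also show that exchanging local estimates fails on a cycle of four agents. This leaves open how large $r$ must be on a typical network with cycles, and which strategy is optimal for smaller $r$.

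Related algorithms have been studied for averaging. Consensus propagation [2] is exact on trees. Berthier, Bach and Gaillard [3] identify it with the polynomial gossip iteration that is optimal for the regular tree, and compare polynomial iterations with averaging over balls. Existing lower bounds use distances in a worst-case graph [4], restrictions on memory [5], the capacity of cuts [6], or the information available on a computation tree [7]. These tools do not settle our question. The oracle already accounts for distances, our agents have unlimited memory, random regular graphs have no sparse cuts, and on a tree there is no loss.

We solve the problem asymptotically for linear strategies on random $d$-regular networks, with $p$ fixed and no dominant sensor. Let $\Lambda_a$ be the volume of a ball of radius $a$ in the $d$-regular tree, divided by $m$. Of the information collected by the whole network $a$ steps before the deadline, a typical agent can exploit the fraction

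$$
\frac{\Lambda_a}{1+\Lambda_a}\quad\text{if }p\le r=o(\sqrt m),\qquad\qquad 1-e^{-\Lambda_a}\quad\text{under the oracle.}
$$

Our contributions are as follows.

1. We attain the oracle exactly with $r=O(\sqrt m)$ up to time $\log_{d-1}m+O(1)$, and with $r=O(\sqrt{m\log m})$ at all times.
2. For horizons of order $\log m$, we give an algorithm with $r=p$ whose terminal cost corresponds to the first fraction above.
3. Our main result, Theorem 4.2, shows that no linear strategy with $r=o(\sqrt m)$ improves on this algorithm asymptotically. The strategy may depend on the entire graph and use arbitrarily large coefficients. Smooth strategies of bounded sensitivity are also covered.
4. We derive consequences for the cumulative team cost and for distributed averaging.

The lower bound rests on the fact that short messages assign low-rank weights to paths. We prove that such weights are asymptotically independent of the number of competing paths with the same endpoints. The proof counts sign patterns by Warren's theorem [8], a method used for sign rank in [9] and for matrix completion in [10].

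Section 2 states the team problem and attains the oracle. Section 3 proves the independence property. Section 4 derives the optimal cost for short messages. Section 5 gives examples, and Section 6 concludes.

*Notation:* A prime denotes transposition, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one over the graph. The letters $c,C$ denote positive constants.

## 2. Team Problem over Random Regular Networks

The agents are the vertices of a graph $G$ on $\{1,\dots,m\}$, and $\mathcal N_i$ is the set of neighbors of $i$. The state $x\in\mathbb R^p$ is centered Gaussian with covariance $\Sigma_x\succ0$. At time $t\ge1$, agent $i$ observes

$$
y_{i,t}=H_ix+n_{i,t}\in\mathbb R^q .
$$

The noises are standard Gaussian vectors, independent of each other and of $x$. The model of [1] with nonsingular covariances takes this form after centering and whitening. Put $F_i=H_i'H_i$ and $F=\sum_iF_i$.

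At time $t$, agent $i$ knows its own measurements up to time $t$ and the messages sent to it up to time $t-1$. From these it computes an estimate $u_{i,t}$ and one message in $\mathbb R^r$ for each neighbor. A *strategy* is the collection of these maps. It may depend on $G$, the model and the horizon $T$. The terminal cost and the team cost are

$$
P(T)=\sum_{i=1}^mE\|x-u_{i,T}\|^2,\qquad J(T)=\sum_{t=1}^TP(t).
$$

**Assumption A.** The numbers $d\ge3$, $p$ and $K\ge1$ are fixed. The graph $G$ is uniform among simple $d$-regular graphs. The matrices $\Sigma_x,H_i$ may depend on $m$ but not on $G$. They satisfy $F\succ0$ and $F_i\preceq KF/m$ for every $i$.

Individual matrices $F_i$ may be singular, and the signal-to-noise ratio is arbitrary. We write

$$
\beta=d-1,\qquad L=\log_\beta m,\qquad b_a=\frac{d\beta^a-2}{\beta-1},\qquad \Lambda_a=\frac{b_a}{m}.
$$

Here $b_a$ is the volume of a ball of radius $a$ in the $d$-regular tree, and $\beta^a\le b_a\le3\beta^a$.

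### 2.1. The Oracle and the Admissible Strategies

Let $s_{j,t}=\sum_{1\le\tau\le t}H_j'y_{j,\tau}$. With unrestricted messages, the optimal estimate is [1]

$$
u^o_{i,t}=\Big(\Sigma_x^{-1}+\sum_j(t-\operatorname{dist}(i,j))_+F_j\Big)^{-1}\sum_js_{j,\,t-\operatorname{dist}(i,j)}. \tag{1}
$$

Its costs $P^o(T)$ and $J^o(T)$ are lower bounds for every strategy.

Some regularity is needed for $r$ to matter, since a measurable map can encode any vector in one real number. We call a strategy *smooth* if all its maps are continuously differentiable. A smooth strategy is *$K$-stable* at horizon $T$ if

$$
\sum_iE\,\|\partial u_{i,T}/\partial y\|_F^2\le K\,P(T), \tag{2}
$$

where $y$ collects all measurements. If the estimates are affine in $y$, the left side is the part of $P(T)$ caused by the noise. Hence every linear or affine strategy is $1$-stable, whatever its coefficients.

### 2.2. The Midpoint Algorithm

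The following construction borrows the idea of two-hop covers from distance labeling [11].

**Proposition 2.1.** *Let $G$ be connected and $d$-regular, and let $\ell=\min\{T-1,\operatorname{diam}G\}$. There is a linear strategy with $r\le6p\beta^{\ell/2}$ that computes $u^o_{i,t}$ for all $i$ and all $t\le T$.*

*Proof.* Put $h=\lfloor\ell/2\rfloor$. Forward each sequence $s_{j,\cdot}$ to depth $h$ along a breadth-first tree rooted at $j$. At time $t$, an agent $v$ within distance $h$ of $j$ then knows $s_{j,t-\operatorname{dist}(j,v)}$.

For each $i$, fix a breadth-first tree rooted at $i$. Assign each $j$ with $\operatorname{dist}(i,j)\le\ell$ to the vertex on its tree path to $i$ that lies at distance $\min\{h,\operatorname{dist}(i,j)\}$ from $j$. This vertex is within distance $h+1$ of $i$.

At time $t$, every $v$ within distance $h+1$ of $i$ adds the terms $s_{j,t-\operatorname{dist}(j,v)}$ assigned to it and the sums sent by its children at time $t-1$. It sends the result to its parent. The root obtains the last sum in (1). A directed link carries at most $b_h$ forwarded vectors and $b_h$ partial sums per step. $\square$

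Thus $r=O(\sqrt m)$ suffices when $T\le L+O(1)$. A random $d$-regular graph has diameter at most $\log_\beta(m\log m)+O(1)$ w.h.p. [12]. Hence $r=O(\sqrt{m\log m})$ suffices w.h.p. for every horizon.

## 3. Short Messages and Multi-Path Propagation

### 3.1. Path Weights

From now on, a *path* is a non-backtracking walk, which may revisit vertices. Fix an age $a\ge0$. Let $\Pi$ be the set of paths of length at most $a$, including length zero, so that $|\Pi|=mb_a$. Let $\mu^a_{ij}=\mu^a_{ji}$ count the paths in $\Pi$ from $j$ to $i$. For such a path $\pi$, the number of competing paths is

$$
\xi(\pi)=\mu^a_{ij}-1 .
$$

A *weight* is a function $\omega:\Pi\to\mathbb R$. Its *transfer matrix* is $W_{ij}=\sum_{\pi:j\to i}\omega(\pi)$, and its *level sets* are the sets $\{\omega>\theta\}$ for real $\theta$.

Take a directed edge $\vec e$ and integers $h,h'\ge0$ with $\ell=h+h'+1\le a$. Form the matrix $[\omega(\pi_1\vec e\,\pi_2)]$, with rows indexed by the paths $\pi_1$ of length $h$ that can precede $\vec e$, and columns by the paths $\pi_2$ of length $h'$ that can follow it. We say that $\omega$ has *width* $\rho$ if every such matrix has rank at most $\rho(a-\ell+1)$.

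**Lemma 3.1.** *In a linear strategy with message size $r$, let $D^a_{ij}$ be the coefficient of $y_{j,T-a}$ in $u_{i,T}$. For any $q\times p$ matrices $C_j$, the matrix $[\operatorname{tr}(D^a_{ij}C_j)]$ is the transfer matrix of a weight of width $pr$.*

*Proof.* We run the strategy on the universal covering tree of $G$, a device that goes back to [13]. Each tree vertex uses the maps of its image in $G$ but has its own inputs.

Lift $\pi$ to the tree. Let $\Omega(\pi)$ be the coefficient of the time-$(T-a)$ input at its start in the time-$T$ output at its end. This does not depend on the lift, and it vanishes for paths longer than $a$. Giving every tree vertex the inputs of its image reproduces the run on $G$. Therefore $D^a_{ij}=\sum_{\pi:j\to i}\Omega(\pi)$.

A lift of $\vec e$ separates the tree. For $\pi=\pi_1\vec e\,\pi_2$, the input affects the output only through the messages sent across this edge at times $T-a+h,\dots,T-1-h'$. There are $a-\ell+1$ such times. Hence $\Omega(\pi)=U(\pi_2)V(\pi_1)$, with inner dimension $r(a-\ell+1)$. Since $\pi_1$ determines the starting vertex $j$, the weight $\omega(\pi)=\operatorname{tr}(U(\pi_2)V(\pi_1)C_j)$ has width $pr$. $\square$

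### 3.2. Counting Paths

In the rest of this section we use the configuration model, in which $dm$ half-edges are paired uniformly. The result is simple with probability bounded away from zero, and is uniform given that it is simple [14]. Hence any nonnegative quantity whose mean tends to zero in this model also has mean tending to zero under Assumption A.

An *immersion* of a finite tree into $G$ is a graph map that is injective on the half-edges at each vertex. The number of immersions does not depend on $G$. Under a uniform immersion, every tree path is mapped to a uniform path of the same length.

**Lemma 3.2.** *Let $\kappa_k$ be the probability, over both the graph and the path, that a uniform path of length $k$ ends at its starting vertex. Uniformly for $1\le k=O(L)$ and $0\le a=O(L)$,*

$$
\kappa_k\le\frac{1+o(1)}m\,(1+k^2\beta^{-k/2})\le\frac6m,\qquad
E\sum_{i,j}(\mu^a_{ij})^2\le(1+o(1))\,mb_a(1+\Lambda_a).
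$$

*Proof.* Following [15], reveal the pairing along the path. Call a step a *collision* if it reveals a new edge to a vertex already visited. A closed path has a collision, and the probability of two or more is $O(k^4/m^2)$.

Suppose the only collision occurs at step $t$ and hits the vertex visited at step $s<t$. Such a first collision has probability at most $(d-1)/(dm-2k)$ if $s=0$, and at most $(d-2)/(dm-2k)$ otherwise. To close, the path must stay on the revealed edges. It therefore goes around the cycle $w\ge1$ times in all and then retraces its first $s$ steps. This forces $k=2s+w(t-s)$ and has conditional probability $\beta^{-(k-t)}$.

The terms with $w=1$ sum to at most

$$
\frac{d-1+(d-2)\sum_{s\ge1}\beta^{-s}}{dm-2k}=\frac d{dm-2k}.
$$

There are at most $k^2$ terms with $w\ge2$, and each has $t\le k/2$. This proves the bound on $\kappa_k$.

Now immerse a tree ball of radius $a$ uniformly. Then $m^{-1}E\sum_{i,j}(\mu^a_{ij})^2$ is the expected number of ordered pairs of its vertices with the same image. Fix one vertex, and let $k$ denote the distance from it. The sum of $k^2\beta^{-k/2}$ is $O(L^2\sqrt m)$ over the vertices with $k\le L$, and $o(b_a)$ over the others. So each vertex contributes at most $(1+o(1))(1+\Lambda_a)$. $\square$

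### 3.3. Independence of Weights and Multiplicities

In the next lemma, the weight may be chosen after the graph is known.

**Lemma 3.3.** *Fix $B\ge1$. Let $1/B\le\Lambda_a\le B$ and $\rho=o(\sqrt m)$, and let $Z$ be Poisson with mean $\Lambda_a$. There is $\Delta=\Delta(G)\ge0$ with $E\Delta\to0$ such that*

$$
\Big|\sum_{\pi\in S}\varphi(\xi(\pi))-|S|\,E\varphi(Z)\Big|\le\Delta\,|\Pi| \tag{3}
$$

*for every level set $S$ of every weight of width $\rho$, and every $\varphi$ with $|\varphi(k)-\varphi(k-1)|\le1$ for all $k\ge1$.*

*Proof.* **Step 1: a one-sided bound suffices.** The family of level sets contains the empty set and is closed under complements. Put $\alpha_k=\Pr(Z\ge k)$ and

$$
\chi_k(S)=\frac{|\{\pi\in S:\xi(\pi)\ge k\}|-\alpha_k|S|}{|\Pi|},\qquad
\delta_k=\max_S(-\chi_k(S))\in[0,\alpha_k].
$$

Writing $\varphi$ as a sum of its increments gives (3) with $\Delta=\max_S\sum_{k\ge1}|\chi_k(S)|$. Apply $|\chi_k|\le\chi_k+2\delta_k$ to $S$ and to its complement, and add. This yields

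$$
\Delta\le\frac1{|\Pi|}\sum_\pi\xi(\pi)-\Lambda_a+4\sum_{k\ge1}\delta_k .
$$

Since $\sum_\pi(1+\xi(\pi))=\sum_{i,j}(\mu^a_{ij})^2$, Lemma 3.2 bounds the mean of the first two terms together by $o(1)$. The $\alpha_k$ are bounded by a summable sequence depending only on $B$. So it suffices to prove $E\delta_k\to0$ for each fixed $k$.

Paths shorter than $a-s_0$ make up at most a fraction $\beta^{-s_0}$ of $\Pi$. It is therefore enough to show, for fixed $k$ and $s$ and for $\ell=a-s$, that

$$
E\max_S\ \operatorname*{Av}_{|\pi|=\ell}\ 1[\pi\in S]\big(\alpha_k-1[\xi(\pi)\ge k]\big)\to0, \tag{4}
$$

where $\operatorname{Av}$ denotes the average.

**Step 2: a test tree.** Fix a large integer $R$. The constants $C$ below do not depend on $R$. Put

$$
h=\lfloor(\ell-1)/2\rfloor,\quad h'=\ell-1-h,\quad g=\lfloor a/2\rfloor-R,\quad N=a-2g,\quad \nu=\beta^{h-R}.
$$

Then $N\in\{2R,2R+1\}$, and $\nu^2$ is of order $m$ for fixed $R$.

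Removing a directed edge from the $d$-regular tree leaves two rooted trees. On the tail side, choose one descendant at depth $h$ of each vertex at depth $h-R$. Call these $\nu$ vertices the *row terminals*. On the head side, choose one descendant at depth $h'$ of each vertex at depth $h-R$. These are the $\nu$ *column terminals*.

For a terminal $v$, consider the subtree rooted at its ancestor $R$ levels up. These subtrees are disjoint. Let $\mathcal T_v$ be the part of this subtree within distance $g$ of $v$. Call its vertices at distance exactly $g$ the *tips* of $v$. There are $d\beta^{g-1}-\beta^{g-R-1}$ of them.

Let $\mathcal T$ consist of all the $\mathcal T_v$, the removed edge, and the paths joining the terminals to that edge. For large $m$, the tips are leaves of $\mathcal T$, and

$$
|\mathcal T|\le2\nu(b_g+a)\le C\beta^{-2R}m .
$$

Let $\iota$ be a uniform immersion of $\mathcal T$. For a row terminal $v$ and a column terminal $w$, let $\pi_{vw}$ be the image of the tree path from $v$ to $w$. Given $G$, it is a uniform path of length $\ell$.

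The matrix $[\omega(\pi_{vw})-\theta]$ has rank at most $\rho'=\lceil\rho(s+1)\rceil+1$. Increasing $\theta$ slightly removes zero entries without changing the level set. So $\{(v,w):\pi_{vw}\in S\}$ belongs to the nonrandom family $\mathcal F$ of sets of positive entries of $\nu\times\nu$ matrices with rank at most $\rho'$ and no zero entry.

Warren's theorem [8] states that $n_1$ real polynomials of degree at most two in $n_2\le n_1$ variables have at most $(8en_1/n_2)^{n_2}$ strict sign patterns. Since $\rho'/\nu\to0$,

$$
|\mathcal F|\le(4e\nu/\rho')^{2\nu\rho'}=e^{o(m)}. \tag{5}
$$

Averaging over $\iota$ bounds the left side of (4) by

$$
E\max_{A\in\mathcal F}\ \nu^{-2}\sum_{(v,w)\in A}\big(\alpha_k-1[\xi(\pi_{vw})\ge k]\big). \tag{6}
$$

**Step 3: two-stage exposure.** First reveal $\iota$, and with it the edges in its image. Given $\iota$, the remaining half-edges are paired uniformly. We call the resulting edges *late*.

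A tip is *clean* if no other vertex of $\mathcal T$ has the same image. By Lemma 3.2, a given tip is unclean with probability at most $6|\mathcal T|/m\le C\beta^{-2R}$. The image of a clean tip of $v$ has $\beta$ unpaired half-edges, which we call *stubs* of $v$. Different terminals have disjoint sets of stubs.

Call $v$ *good* if at most a fraction $\beta^{-R}$ of its tips are unclean. By Markov's inequality, this fails with probability at most $C\beta^{-R}$. The number of stubs of a good terminal is

$$
\sigma_v=(1-O(\beta^{-R}))\,d\beta^g .
$$

Let $\eta_{vw}$ count the paths of length between $1$ and $N$ that use only late edges, leave through a stub of $v$, and arrive through a stub of $w$. Each extends through the two tips to a path of length at most $2g+N=a$ from $\iota(v)$ to $\iota(w)$. The extensions are distinct, and they differ from $\pi_{vw}$, which has no late edge. Hence

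$$
\xi(\pi_{vw})\ge\eta_{vw}. \tag{7}
$$

**Step 4: one entry.** We claim that for good $v$ and $w$,

$$
\Pr(\eta_{vw}\ge k\mid\iota)\ge\alpha_k-CR\beta^{-R}-o(1). \tag{8}
$$

Explore from the stubs of $v$, which start as the active half-edges of depth one. A *trial* pairs one active half-edge with a uniform unpaired half-edge. If the partner lies on a vertex not yet touched in either stage, and the depth is less than $N$, activate the other $\beta$ half-edges of that vertex at the next depth. The trial *succeeds* if the partner is a stub of $w$. The number of successes is at most $\eta_{vw}$.

The potential trials form a forest of size $M=\sigma_v(\beta^N-1)/(\beta-1)$, which is $O(\sqrt m)$ for fixed $R$. Each trial hits a touched vertex with conditional probability at most $C\beta^{-2R}$. A potential trial can be lost in two ways:

- One of its fewer than $N$ ancestors hits a touched vertex.
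- It, or an ancestor, is taken as a partner before its turn. This has probability $O(NM/m)=o(1)$.

By Markov's inequality, at least $(1-\beta^{-R})M$ trials take place, except with probability at most $CR\beta^{-R}+o(1)$.

Until there are $k$ successes, each trial succeeds with conditional probability at least $(\sigma_w-k)/(dm)$. We can therefore couple the trials with independent Bernoulli variables having this parameter. The sum of the first $\lfloor(1-\beta^{-R})M\rfloor$ of them has mean

$$
(1-O(\beta^{-R}))\frac{d\beta^{2g+N}}{(\beta-1)m}+o(1)=(1-O(\beta^{-R}))\Lambda_a+o(1).
$$

The Poisson approximation of the binomial law gives (8).

**Step 5: all level sets at once.** For $A\in\mathcal F$, let $U_A=\sum_{(v,w)\in A}1[\eta_{vw}\ge k]$. A *switching* replaces two late edges by two others on the same four half-edges. An edge lies on at most $2N^2\beta^N$ paths of length at most $N$. Each such path is counted in at most one $\eta_{vw}$, because the stub sets are disjoint. So a switching changes $U_A$ by at most $c_R=8N^2\beta^N$.

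The martingale inequality for uniform pairings [14, Theorem 2.19] then gives, for every $\varepsilon>0$,

$$
\Pr\big(|U_A-E[U_A\mid\iota]|\ge\varepsilon\nu^2\ \big|\ \iota\big)\le2\exp\Big(-\frac{\varepsilon^2\nu^4}{dm\,c_R^2}\Big).
$$

The exponent is of order $m$, so (5) permits a union bound over $\mathcal F$. The expected fraction of pairs $(v,w)$ containing a terminal that is not good is at most $C\beta^{-R}$. With (7) and (8), the upper limit of (6) is thus at most $\varepsilon+CR\beta^{-R}$. Letting $\varepsilon\to0$ and $R\to\infty$ proves (4). $\square$

We next pass from level sets to transfer matrices. The difficulty is that huge weights could cancel between competing paths. Paths without competitors show that such weights must be rare. Define

$$
\psi^a_{ij}=1-\frac{\mu^a_{ij}}{1+\Lambda_a}.
$$

**Proposition 3.1.** *Under the hypotheses of Lemma 3.3, w.h.p. the transfer matrices $W$ of all weights of width $\rho$ satisfy, uniformly,*

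$$
\Big|\sum_{i,j}W_{ij}\psi^a_{ij}\Big|\le o(m)\,\|W\|_F .
$$

*Proof.* We drop the index $a$ and scale so that $\|W\|_F=m$. Fix an integer $k\ge1$. Every $o(\cdot)$ term below comes from (3), and is therefore uniform in $\omega$.

If $\pi$ runs from $j$ to $i$ and $\xi(\pi)=0$, then $\omega(\pi)=W_{ij}$. So at most $m^2k^{-8}$ paths have both $\xi=0$ and $|\omega|>k^4$. Applying (3) with $\varphi=1_{\{0\}}$ to $\omega$ and to $-\omega$ gives

$$
|\{|\omega|>k^4\}|\le(e^Bk^{-8}+o(1))\,m^2 .
$$

Let $\mathcal B$ be the set of endpoint pairs of these paths. Split $\mathcal B$ according to whether $\mu_{ij}\le k$, and use (3) with $S=\Pi$ and the decay of the Poisson tail:

$$
\sum_{\mathcal B}\mu_{ij}^2\le k^2|\mathcal B|+\sum_\pi(1+\xi(\pi))\,1[\xi(\pi)\ge k]\le(Ck^{-6}+o(1))\,m^2 .
$$

Let $\hat\omega$ be $\omega$ clipped to $[-k^4,k^4]$, with transfer matrix $\hat W$. We have $\hat\omega=-k^4+\int_{-k^4}^{k^4}1[\omega>\theta]\,d\theta$ and $E(\Lambda-Z)=0$. Hence (3) gives

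$$
\sum_{i,j}\hat W_{ij}\psi_{ij}=\sum_\pi\hat\omega(\pi)\,\frac{\Lambda-\xi(\pi)}{1+\Lambda}=o(m^2).
$$

Outside $\mathcal B$ we have $W=\hat W$. On $\mathcal B$ we have $|\psi_{ij}|\le\mu_{ij}$ and $|\hat W_{ij}|\le k^4\mu_{ij}$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_{i,j}(W_{ij}-\hat W_{ij})\psi_{ij}\Big|\le m\Big(\sum_{\mathcal B}\mu_{ij}^2\Big)^{1/2}+k^4\sum_{\mathcal B}\mu_{ij}^2\le(Ck^{-2}+o(1))\,m^2 .
$$

Since $k$ is arbitrary, the claim follows. $\square$

We also need two statistics of a typical agent:

$$
X^a_i=\frac{\sum_j(\mu^a_{ij})^2}{b_a(1+\Lambda_a)},\qquad
Y^a_i=\frac{|\{j:\operatorname{dist}(i,j)\le a\}|}{m(1-e^{-\Lambda_a})}.
$$

The second reflects the known distribution of distances in the configuration model [16].

**Lemma 3.4.** *Uniformly for $0\le a\le KL$, we have $m^{-1}E\sum_i(|X^a_i-1|+|Y^a_i-1|)\to0$.*

*Proof.* By passing to subsequences, it suffices to treat sequences of ages along which $\Lambda_a$ converges in $[0,\infty]$.

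Suppose the limit is positive and finite. For any vertex set $A$, the paths ending in $A$ form a level set of a weight of width one. Apply (3) with $\varphi(k)=1+k$ and with $\varphi(k)=1/(1+k)$. This gives $\sum_{i\in A}(X^a_i-1)=O(\Delta m)$ and $\sum_{i\in A}(Y^a_i-1)=O(\Delta m)$. Now choose $A$ according to the sign of the summand.

Suppose the limit is $0$ or $\infty$. Since $\sum_j(\mu^a_{ij})^2\ge\max\{b_a,b_a^2/m\}$, we have $X^a_i\ge1-o(1)$. Lemma 3.2 gives $EX^a_i\le1+o(1)$, so $X^a_i\to1$ in mean. The size of the ball lies between $b_a^2/\sum_j(\mu^a_{ij})^2$ and $\min\{b_a,m\}$. Hence $(1-o(1))/X^a_i\le Y^a_i\le1+o(1)$, and $Y^a_i\to1$ in mean as well. $\square$

## 4. Team-Optimal Estimation with Short Messages

The costs will be expressed through

$$
\Phi_T=\sum_{a=0}^{T-1}\frac{\Lambda_a}{1+\Lambda_a},\qquad
\Phi^o_T=\sum_{a=0}^{T-1}(1-e^{-\Lambda_a}),\qquad
\mathcal E(\phi)=m\operatorname{tr}\big[(\Sigma_x^{-1}+\phi F)^{-1}\big].
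$$

For $\Lambda>0$, the ratio $(1-e^{-\Lambda})(1+\Lambda)/\Lambda$ exceeds one. Its maximum is $1.298\ldots$, attained where $e^\Lambda=1+\Lambda+\Lambda^2$. Therefore

$$
\mathcal E(\Phi^o_T)\le\mathcal E(\Phi_T)\le1.3\,\mathcal E(\Phi^o_T). \tag{9}
$$

### 4.1. The Discounted Tree Algorithm

Table 1 describes a linear strategy with $r=p$ for a given horizon $T$. Without the discount $1/(1+\Lambda_{T-t})$, and on the regular tree, it is the exchange of local estimates of [1] in information form. The recursion is the standard one for non-backtracking walks; see [3] for its role in gossip.

**Table 1.** The discounted tree algorithm at agent $i$.

| Stage | Operation |
|---|---|
| Initialization | $z_{i,t}=\zeta_{i,t}=0$ for $t\le0$ |
| Precomputation | $M_i=\sum_jc_{ij}F_j$, where $c_{ij}=\sum_{a<T}\mu^a_{ij}/(1+\Lambda_a)$ |
| Discounting | $\zeta_{i,t}=H_i'y_{i,t}/(1+\Lambda_{T-t})$ |
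| Update | $z_{i,t}=\sum_{j\in\mathcal N_i}z_{j,t-1}-\beta z_{i,t-2}+\zeta_{i,t}+\zeta_{i,t-1}$ |
| Disclosure | Send $z_{i,t}$ to all neighbors |
| Estimate | $u_{i,T}=(\Sigma_x^{-1}+M_i)^{-1}z_{i,T}$ |

**Theorem 4.1.** *Let Assumption A hold and let $L/K\le T\le KL$. Then w.h.p. the discounted tree algorithm and the oracle satisfy*

$$
P(T)\le(1+o(1))\,\mathcal E(\Phi_T),\qquad P^o(T)=(1+o(1))\,\mathcal E(\Phi^o_T).
$$

*Proof.* Write $\Phi=\Phi_T$ and $Q=(\Sigma_x^{-1}+\Phi F)^{-1}$. Let $A$ be the adjacency matrix of $G$. Counting on the covering tree gives $\mu^0=I$, $\mu^1=A+I$, and $\mu^a=A\mu^{a-1}-\beta\mu^{a-2}$ for $a\ge2$. Hence $z_{i,T}=\sum_{a<T}\sum_j\mu^a_{ij}\zeta_{j,T-a}$. The error covariance of agent $i$ is

$$
(\Sigma_x^{-1}+M_i)^{-1}(\Sigma_x^{-1}+N_i)(\Sigma_x^{-1}+M_i)^{-1},\qquad
N_i=\sum_{a<T}\sum_j\Big(\frac{\mu^a_{ij}}{1+\Lambda_a}\Big)^2F_j .
$$

We first control all the $M_i$. W.h.p., every ball of radius $k_0=\lfloor L/5\rfloor$ contains at most one cycle [17]. Two vertices are then joined by at most two paths of each length up to $k_0$. Splitting off the last $k_0$ steps of longer paths gives $\mu^a_{ij}\le C(L+b_am^{-1/5})$. Since $\sum_jc_{ij}=m\Phi\ge cm^{1/K}$, there is a constant $\gamma>0$ such that

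$$
\max_jc_{ij}\le m^{-\gamma}\sum_jc_{ij}\quad\text{for every }i. \tag{10}
$$

The law of $G$ is invariant under relabeling. We may therefore fix the graph and assign the sensors to its vertices by a uniform permutation. The matrices $mF^{-1/2}F_jF^{-1/2}$ average to $I$ and have entries in $[-K,K]$. Randomly permuted numbers are negatively associated [18], so Hoeffding's inequality applies to their sums with nonnegative weights.

Consequently, for a row satisfying (10), an entry of the weighted average of these matrices deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-\varepsilon^2m^\gamma/(2K^2))$. A union bound gives, w.h.p. and uniformly in $i$,

$$
(1-o(1))\,\Phi F\preceq M_i\preceq(1+o(1))\,\Phi F. \tag{11}
$$

Next put $\bar X_i=\Phi^{-1}\sum_{a<T}X^a_i\Lambda_a/(1+\Lambda_a)$. By Lemma 3.4, w.h.p. $\sum_i|\bar X_i-1|=o(m)$. Assumption A and the symmetry of $\mu^a$ give

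$$
N_i\preceq K\bar X_i\Phi F,\qquad \frac1m\sum_iN_i=\Phi\sum_j\bar X_jF_j\preceq(1+o(1))\,\Phi F .
$$

So $V_i=Q^{1/2}(\Sigma_x^{-1}+N_i)Q^{1/2}$ has operator norm at most $1+K\bar X_i$, and the average of the $V_i$ is at most $(1+o(1))I$. By (11), $(\Sigma_x^{-1}+M_i)^{-1}=Q^{1/2}(I+o(1))Q^{1/2}$. Hence the MSE of agent $i$ is

$$
\operatorname{tr}(QV_i)+o(1)\,(1+K\bar X_i)\operatorname{tr}Q. \tag{12}
$$

Summing over $i$ proves the first claim. Equation (12) also shows that any $o(m)$ agents contribute $o(\mathcal E(\Phi_T))$ in total.

The oracle uses the weights $(T-\operatorname{dist}(i,j))_+\le T$. By Lemma 3.4, their sum over $j$ is $(1+o(1))m\Phi^o_T$ for all but $o(m)$ agents. For these agents the weights satisfy (10). The same Hoeffding bound then shows that each has MSE $(1+o(1))\mathcal E(\Phi^o_T)/m$. At each remaining agent, the oracle's MSE is at most (12). By (9), these agents contribute $o(\mathcal E(\Phi^o_T))$. $\square$

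### 4.2. A Matching Lower Bound

**Theorem 4.2.** *Let Assumption A hold, let $L/K\le T\le KL$, and let $r=o(\sqrt m)$. Then w.h.p., uniformly over all $K$-stable strategies with message size $r$, and in particular over all linear ones,*

$$
P(T)\ge(1-o(1))\,\mathcal E(\Phi_T).
$$

*Hence, for $p\le r=o(\sqrt m)$, the optimal terminal cost in either class is $(1+o(1))\mathcal E(\Phi_T)$, and the discounted tree algorithm attains it asymptotically.*

*Proof.* Keep $\Phi$ and $Q$ as above. We may assume $P(T)\le m\operatorname{tr}Q$. Fix $B\ge1$, and call an age $a<T$ *critical* if $1/B\le\Lambda_a\le B$. The number of critical ages is bounded. Define

$$
f^a_{ij}=\begin{cases}\mu^a_{ij}/(1+\Lambda_a),&a\text{ critical},\\ 1[\mu^a_{ij}\ge1],&\text{otherwise},\end{cases}
\qquad
\epsilon_i=Q\Big(\Sigma_x^{-1}x-\sum_{a<T}\sum_jf^a_{ij}H_j'n_{j,T-a}\Big).
$$

We have $E[x'\epsilon_i]=\operatorname{tr}Q$. Expanding $E\|x-u_{i,T}-\epsilon_i\|^2\ge0$ and summing over $i$ gives

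$$
P(T)\ge2m\operatorname{tr}Q-\sum_iE\|\epsilon_i\|^2-2\sum_iE[u_{i,T}'\epsilon_i]. \tag{13}
$$

For the first sum, note that

$$
E\|\epsilon_i\|^2=\operatorname{tr}\Big[Q\Big(\Sigma_x^{-1}+\sum_{a,j}(f^a_{ij})^2F_j\Big)Q\Big].
$$

At a critical age, $m^{-1}\sum_i(f^a_{ij})^2=X^a_j\Lambda_a/(1+\Lambda_a)$. At any other age, this average is at most $\min\{\Lambda_a,1\}\le(1+1/B)\Lambda_a/(1+\Lambda_a)$. By Lemma 3.4 and Assumption A, w.h.p.

$$
\sum_iE\|\epsilon_i\|^2\le(1+1/B+o(1))\,m\operatorname{tr}Q. \tag{14}
$$

For the second sum, let $D^a_{ij}(y)=\partial u_{i,T}/\partial y_{j,T-a}$ and $W^a_{ij}(y)=\operatorname{tr}(D^a_{ij}(y)H_jQ)$. We have $E[y_{j,T-a}\epsilon_i']=(1-f^a_{ij})H_jQ$. The estimates and their derivatives are square integrable, so Gaussian integration by parts yields

$$
\sum_iE[u_{i,T}'\epsilon_i]=\sum_{a<T}E\sum_{i,j}(1-f^a_{ij})\,W^a_{ij}(y). \tag{15}
$$

Non-critical ages contribute nothing, because $D^a_{ij}=0$ when $\mu^a_{ij}=0$. At a critical age, $1-f^a_{ij}=\psi^a_{ij}$.

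For each fixed $y$, replace every map of the strategy by its derivative along the run on $y$. By the chain rule, this gives a linear strategy with message size $r$ and coefficients $D^a_{ij}(y)$. Lemma 3.1 and Proposition 3.1 therefore apply for all $y$ at once. They bound the contribution of a critical age by $o(m)\,E\|W^a\|_F$.

Finally, $\|H_jQ\|_F^2\le(K/m)\operatorname{tr}(QFQ)\le K\operatorname{tr}Q/(m\Phi)$. If a critical age exists, then $\Phi\ge1/(1+B)$. So (2) gives

$$
E\|W^a\|_F^2\le KP(T)\,\frac{K\operatorname{tr}Q}{m\Phi}\le K^2(1+B)(\operatorname{tr}Q)^2 .
$$

Hence (15) is $o(m\operatorname{tr}Q)$. By (13) and (14), $P(T)\ge(1-1/B-o(1))\,m\operatorname{tr}Q$. Since $B$ is arbitrary, the theorem follows. $\square$

**Remark 4.1.** Suppose that $|T-L|\le K$ and $F\succeq\Sigma_x^{-1}/K$. Then $\Phi_T\le C$ and $\Phi^o_T-\Phi_T\ge c$, so

$$
\mathcal E(\Phi_T)\ge(1+c')\,\mathcal E(\Phi^o_T)
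$$

for a constant $c'>0$. For linear strategies, increasing $r$ from $p$ to any $o(\sqrt m)$ closes a vanishing fraction of this gap. By Proposition 2.1, $r=C\sqrt m$ closes all of it.

### 4.3. The Team Cost

The first corollary addresses the tightness of the oracle bound in [1]. It needs no stability condition.

**Corollary 4.1.** *Let Assumption A hold and let $r=o(\sqrt m)$. Then w.h.p. there is no horizon $T\ge L$ at which a smooth strategy with message size $r$ has $J(T)=J^o(T)$. In contrast, w.h.p. a linear strategy with message size $O(\sqrt{m\log m})$ has $J(T)=J^o(T)$ for every $T$.*

*Proof.* The second claim was shown in Section 2.2. For the first, equality of the costs forces $u_{i,t}=u^o_{i,t}$ almost surely at $t=\lceil L\rceil$. By continuity this holds for every $y$.

By (1), multiplying each estimate by a fixed matrix turns it into the oracle estimate for the prior covariance $F^{-1}$. For this prior, the modified strategy attains $P^o(t)$. It is $1$-stable at horizon $t$, since those estimates are linear in $y$. This contradicts Theorems 4.1 and 4.2 and Remark 4.1. $\square$

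When individual sensors are weak, we also obtain the optimal excess team cost.

**Corollary 4.2.** *Let Assumption A hold, with $|T-L|\le K$ and $\Sigma_x^{-1}/K\preceq F\preceq K\Sigma_x^{-1}$. Let $r\to\infty$ with $r=o(\sqrt m)$. Then w.h.p. the infimum over linear strategies satisfies*

$$
\inf J(T)-J^o(T)=(1+o(1))\sum_{t=1}^T\big(\mathcal E(\Phi_t)-\mathcal E(\Phi^o_t)\big),
$$

*and the right side is of order $m\operatorname{tr}\Sigma_x$.*

*Proof.* For $t\le T$, the measurement information in (1) is at most $C\beta^{t-T}\Sigma_x^{-1}$, and so are $\Phi_tF$ and $\Phi^o_tF$. Hence $P^o(t)$, $\mathcal E(\Phi_t)$ and $\mathcal E(\Phi^o_t)$ all lie within $C\beta^{t-T}m\operatorname{tr}\Sigma_x$ of $m\operatorname{tr}\Sigma_x$, which is the cost of the zero estimate. Together with Remark 4.1, this gives the order of the sum.

Fix $s$. Use the zero estimate up to time $T-s$, and run one copy of the discounted tree algorithm for each of the last $s$ times. This needs messages of size $sp$, which is at most $r$ for large $m$. Theorems 4.1 and 4.2 give matching bounds at the last $s$ times. The earlier times contribute $O(\beta^{-s}m\operatorname{tr}\Sigma_x)$ to the excess cost of this strategy and to the sum. Let $s\to\infty$. $\square$

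## 5. Illustrative Examples

Table 2 evaluates the formulas for $d=3$ and large $m$. At high signal-to-noise ratio, its last row is the ratio of the optimal short-message terminal cost to the oracle cost.

**Table 2.** Usable information in cubic networks.

| $\Lambda_{T-1}$ | $1/4$ | $1$ | $4$ | $16$ |
|---|---|---|---|---|
| $\Phi_T$ | 0.431 | 1.264 | 2.731 | 4.561 |
| $\Phi^o_T$ | 0.461 | 1.487 | 3.333 | 5.333 |
| $\Phi^o_T/\Phi_T$ | 1.07 | 1.18 | 1.22 | 1.17 |

The same threshold governs distributed averaging, where the gap can be arbitrarily large. Let the agents hold independent standard Gaussian numbers with average $\bar y$. After $a$ rounds, agent $i$ outputs $u_i$, and the cost is $\sum_iE(u_i-\bar y)^2$.

**Corollary 5.1.** *Let $G$ be a uniform random $d$-regular graph with fixed $d\ge3$, and let $|a-L|\le K$. For $1\le r=o(\sqrt m)$, the optimal averaging cost over linear strategies is w.h.p. $1/(1+\Lambda_a)+o(1)$. For $r\ge C\sqrt m$, it is w.h.p. $e^{-\Lambda_a}+o(1)$.*

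*Proof.* Write the outputs as $Wy/m$, so that the cost is $m^{-2}\sum_{i,j}(1-W_{ij})^2$. We may assume $\|W\|_F\le2m$, since otherwise the cost exceeds one. By the definition of $\psi^a$ and Lemma 3.4,

$$
\sum_{i,j}\psi^a_{ij}=\frac{m^2}{1+\Lambda_a},\qquad \|\psi^a\|_F^2=\frac{m^2}{1+\Lambda_a}+o(m^2).
$$

Sum the inequality $(1-W_{ij})^2\ge2(1-W_{ij})\psi^a_{ij}-(\psi^a_{ij})^2$, and apply Lemma 3.1 and Proposition 3.1. This gives the first lower bound. It is attained by $W=\mu^a/(1+\Lambda_a)$, which the recursion of Table 1 computes with $r=1$.

With unrestricted messages, the optimum is $W_{ij}=1[\operatorname{dist}(i,j)\le a]$. Lemma 3.4 gives its cost, and the construction of Proposition 2.1 computes it with $r=O(\sqrt m)$. $\square$

## 6. Conclusion

On random regular networks with no dominant sensor, and at horizons of order $\log m$, a discounted form of the tree algorithm asymptotically minimizes the terminal cost among all linear strategies with messages of size $o(\sqrt m)$. Its cost is asymptotically within a factor $1.3$ of the oracle cost. Near the horizon $\log_{d-1}m$, removing any fixed fraction of the remaining gap requires messages of order $\sqrt m$, and that order removes all of it.

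The lower bound does not cover discontinuous strategies, such as arbitrary encodings into finitely many bits. Other open directions are irregular degree sequences, dynamic states, and the factor $\sqrt{\log m}$ left in Corollary 4.1.
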